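\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eqd}{\overset{d}{=}}
\numberwithin{equation}{section}

\title{\textbf{The Optimal Compression Rate of Wide Multilayer Perceptrons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a multilayer perceptron (MLP) can be compressed on account of its width alone. Consider networks with $L\ge2$ hidden layers of width $n$, at most $\sqrt n$ outputs, bounded spectral norms, and an arbitrary distribution of bounded inputs in dimension $n$. For sigmoidal activations, the worst-case width needed to reproduce such a network to a fixed accuracy is $\Theta(n/\log^{(L-1)}n)$, where the logarithm is iterated $L-1$ times. The upper bound is attained by deleting neurons and recalibrating the rest. The lower bound holds against networks of any depth with arbitrary weights, and it holds for ReLU as well. We also show that all weight matrices of a ReLU network can be made sparse, or of low rank, by a factor of order $(\log^{(L-1)}n)^{1/12}$. Thus every fixed sparsity is feasible at large width, even when all hidden layers are square and of full rank. The width needed to guarantee a given reduction in width or rank is a tower of exactly $L-1$ exponentials.
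\end{abstract}

\tableofcontents

\section{Introduction}

Large trained networks often survive the removal of most of their parameters, and the usual explanation is that they are wide. This explanation is a mathematical claim. It says that a stable network of fixed depth becomes compressible once its width is large, whatever its weights and its data may be.

El Cheairi, Gamarnik and Mazumder \cite{EGM} took up this claim for networks with bounded spectral norms and arbitrary bounded data. They proved that a layer can be pruned to any constant density if it has far fewer outputs than inputs, or if it feeds such a layer. Their proof bounds the individual weights, uses smooth activations in the second case, and inserts projections into the network. The resource in their theorem is an imbalance between consecutive layers. It leaves open the basic case of $n\times n$ layers, where random pruning perturbs each preactivation by more than its own size.

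We prove that the claim is true, provided that the surviving neurons may be recalibrated, and we find the rate. Let $L$ be the number of hidden layers and put $\Lambda=\log^{(L-1)}n$.
\begin{enumerate}
\item \textit{Structured pruning.} With a sigmoidal activation, all hidden layers can be cut to $O(n/\Lambda)$ neurons (Theorem~\ref{thm:neurons}). The same width suffices for ReLU networks whose activations have bounded fourth moments.
\item \textit{Unstructured and low-rank compression.} For ReLU networks with no moment condition, all weight matrices can be reduced to $O(n^2/\Lambda^{1/12})$ nonzero entries, or to rank $O(n/\Lambda^{1/12})$ (Theorem~\ref{thm:relu}).
\item \textit{Optimality.} For both kinds of activation, some networks cannot be approximated by any function of $o(n/\Lambda)$ linear measurements of the input (Theorem~\ref{thm:lower}).
\end{enumerate}
The optimal sigmoidal width is therefore of order $n/\log n$ for two hidden layers, $n/\log\log n$ for three, and so on.

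Our construction lets the pruning noise be large and controls its law exactly. Each preactivation vector of the pruned network is distributed as an accurate signal plus independent Gaussian noise of known variance. A sparse layer of random threshold units carries this description through the nonlinearity, turning variance $V$ into $e^{O(V)}$. The readout then divides the variance by the width. Keeping a fraction $p$ of the first layer creates variance of order $1/p$, so the construction works when $\exp^{(L-1)}(C/p)\le n$. The lower bound shows that each of these exponentials is unavoidable. Both directions use one lemma, which simulates a noisy linear map exactly from a few input coordinates (Lemma~\ref{lem:exchange}).

These are asymptotic statements about feasibility, and our compressed networks may have very large weights. For ReLU with no moment condition, we determine the number of logarithms in the optimal rank but not the exponent of $\Lambda$. We prove no lower bound for unstructured sparsity.

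We now compare with earlier work. One hidden layer can be reduced to a width that depends only on the accuracy, by Maurey's sampling argument \cite{Barron}. The results we know for deep networks need additional structure. Wang, Wang and Ziyin \cite{WWZ} obtain width $O((\log(1/\varepsilon))^{d_{\rm in}})$ for analytic networks with fixed input dimension $d_{\rm in}$. Rauchwerger, Jegelka and Levie \cite{RJL} obtain bounded width when the weights are $O(1/n)$, and Szegedy \cite{Szegedy} gives sampling bounds for rows of bounded $\ell_1$ norm. Other guarantees assume noise stability \cite{Arora} or spectral decay of the activations \cite{Suzuki}.

The closest general result is due to Shamir \cite{Shamir}, who compresses a hidden layer to a width nearly linear in the stable rank of the next weight matrix. This gives no reduction for orthogonal or standard Gaussian layers, whose stable rank is of order $n$. Our upper bounds cover that case, and Theorem~\ref{thm:lower} rules out any bound of order $(\text{stable rank})^{1-c}$ in our setting. The neuron pruning lower bound of \cite{Ferre} concerns a different problem, namely finding a target inside a random network.

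Several of our tools have precedents. Replacing one coordinate at a time is the Lindeberg scheme used in \cite{EGM}, and Daniely and Granot \cite{DG} propagate unbiased estimates through smooth activations. Band-limited deconvolution \cite{SC} and logarithmic rates for nonsmooth functionals \cite{LNS} are classical in statistics. Lou, Bresler and Pananjady \cite{LBP} use signed kernels to transform the mean of a Gaussian observation nonlinearly, with small total variation error. Lemma~\ref{lem:neuron} is an exact relative of their reduction, realized by one threshold unit that can usually be deleted. The covariance bookkeeping in Lemma~\ref{lem:exchange} is in the spirit of \cite{ALS}, and its determinant potential is familiar from online row sampling \cite{CMP}. Approximate simulation of linear sketches from few coordinates appears in \cite{Cohen}. Our hard network alternates Hadamard transforms with coordinatewise operations, as in Forrelation \cite{AA}.

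Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:structured}--\ref{sec:limits} state the three results. Section~\ref{sec:prelim} collects the shared lemmas, and Sections~\ref{sec:proof1}--\ref{sec:proof3} prove the theorems.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $t_-=(-t)_+$. Scalar functions act on vectors entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a matrix $A$, $\|A\|_F$ is the Frobenius norm, $\|A\|_0$ counts the nonzero entries, and $A[S,T]$ is the submatrix with rows $S$ and columns $T$. Superscripts on $\log^{(j)}$ and $\exp^{(j)}$ denote iteration, and
\[
\Lambda=\log^{(L-1)}n .
\]
For a function $f$ and a random vector $v$ of any dimension, let
\[
\|f\|_\mu=\big(\E_{x\sim\mu}\|f(x)\|^2\big)^{1/2},\qquad \|v\|_*=\big(\E\|v\|^2/n\big)^{1/2}.
\]
The density of $\N(0,s)$ is $\gamma_s$. The letter $g$ denotes a standard Gaussian scalar or vector, independent of everything else in the expression. Equality in law is $\eqd$, and the Fourier transform is $\mathcal Ff(\xi)=\int e^{i\xi t}f(t)\,dt$. Positive constants $c,C$ may change between occurrences. They never depend on $n$, the weights or the data.

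\begin{definition}[Gate]
A gate is a function $F(\zeta)=\alpha+\beta\,1\{\zeta>t\}$ on $\R$. It is active if $\beta\ne0$.
\end{definition}
An inactive gate is a constant, so it can be deleted and absorbed into the next bias.

\section{Structured Pruning of Multilayer Perceptrons}\label{sec:structured}

\subsection{Problem Formulation}

Fix $L\ge2$. For $x\in\R^n$ set $h^0=x$ and
\begin{equation}\label{eq:mlp}
z^\ell=W_\ell h^{\ell-1}+b_\ell\quad(\ell\le L+1),\qquad h^\ell=\varphi(z^\ell)\quad(\ell\le L),\qquad \Phi(x)=n^{-1/2}z^{L+1}.
\end{equation}
Here $W_1,\dots,W_L\in\R^{n\times n}$ and $W_{L+1}\in\R^{d\times n}$. Smaller layers are included by padding with zeros. We call $\varphi$ \emph{sigmoidal} if it is bounded, nondecreasing, nonconstant and $1$-Lipschitz. Examples are $\tanh$, the logistic function and the clipped ReLU $\min(t_+,M)$.

\begin{assumption}\label{ass}
For a constant $\Gamma\ge1$, we have $\|W_\ell\|\le\Gamma$ and $\|b_\ell\|\le\Gamma\sqrt n$ for all $\ell$. The output dimension satisfies $d\le\sqrt n$. The input distribution $\mu$ is supported on $\{\|x\|\le\sqrt n\}$.
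\end{assumption}

In this scaling both a typical neuron and the output may be of order one. For ReLU networks without biases it is equivalent, by homogeneity, to the unit-ball scaling of \cite{EGM}.

A \emph{recalibrated subnetwork} of $\Phi$ has the same depth and activation, hidden layers indexed by sets $S_\ell\subset[n]$, arbitrary biases, and weight matrices
\[
\hat W_\ell=D_\ell\,W_\ell[S_\ell,S_{\ell-1}]\,D'_\ell ,
\]
where $D_\ell,D'_\ell$ are diagonal, $S_0=[n]$ and $S_{L+1}=[d]$. Only $O(1)$ numbers per surviving neuron are adjusted.

\begin{problem}
How small can $\max_{\ell\in[L]}|S_\ell|$ be for a recalibrated subnetwork with $\|\hat\Phi-\Phi\|_\mu\le\varepsilon$?
\end{problem}

By the triangle inequality, such a bound limits the increase of the root mean squared loss to $\varepsilon$, for any labels.

\subsection{Algorithm Description}

The procedure has four steps. Its parameters are given in Section~\ref{sec:proof1}.
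\begin{enumerate}
\item In layers $2,\dots,L$, replace each neuron by an independent random gate from Lemma~\ref{lem:neuron}. Delete the inactive gates.
\item Prune the first layer by Lemma~\ref{lem:first}, so that the surviving units of the second layer receive their true input plus exactly Gaussian noise.
\item Add Gaussian vectors to the biases of layers $3,\dots,L$, so that the noise entering each layer has independent coordinates.
\item Implement each active gate by a steep copy of $\varphi$.
\end{enumerate}
All randomness is drawn once and stored in the parameters. The data are used only to select a good draw and the steepness.

\subsection{Main Results}

\begin{theorem}\label{thm:neurons}
Let $\varphi$ be sigmoidal and $\varepsilon>0$. There are $C,n_0$, depending only on $\varphi,L,\Gamma,\varepsilon$, such that for $n\ge n_0$ every pair $(\Phi,\mu)$ satisfying Assumption~\ref{ass} admits a recalibrated subnetwork $\hat\Phi$ with
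\[
\|\hat\Phi-\Phi\|_\mu\le\varepsilon,\qquad \max_{\ell\in[L]}|S_\ell|\le\frac{Cn}{\log^{(L-1)}n}.
\]
\end{theorem}

\begin{corollary}\label{cor:moment}
Let $\varphi$ be ReLU. Suppose that Assumption~\ref{ass} holds and that $\E_\mu\sum_i(h_i^\ell)^4\le\Gamma n$ for all $\ell\in[L]$. For $n\ge n_0(L,\Gamma,\varepsilon)$, some ReLU network $\hat\Phi$ with $L$ hidden layers of width at most $C(L,\Gamma,\varepsilon)\,n/\Lambda$ satisfies $\|\hat\Phi-\Phi\|_\mu\le\varepsilon$.
\end{corollary}

\begin{remark}\label{rem:spikes}
Deleting neurons of a ReLU network requires some tail condition. Take $L=2$, zero biases, $W_1=I$, and $\mu$ uniform on the scaled basis vectors $\sqrt n\,e_j$. Let $W_2$ be an orthogonal Walsh--Hadamard matrix with half of its columns, including the constant one, set to zero. The average of the coordinates of $h^2$ is $0$ on half of the data and $1/2$ on the rest. A recalibrated subnetwork with $|S_1|=o(n)$ is constant on a fraction $1-o(1)$ of the data.
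\end{remark}

\section{Unstructured Compression of ReLU Networks}\label{sec:unstructured}

\subsection{Problem Formulation}

The next question is the pruning feasibility problem of \cite{EGM}, with weight and bias updates allowed.

\begin{problem}
Given $p,\varepsilon>0$, can every sufficiently wide ReLU network satisfying Assumption~\ref{ass} be approximated within $\varepsilon$, in the same architecture, using at most $pn^2$ nonzero weights per layer? Can this be done with matrices of rank at most $pn$?
\end{problem}

\subsection{Algorithm Description}

We split each neuron as $t_+=\min(t_+,T)+(t-T)_+$ for a large level $T$. The second term vanishes at most neurons, so a crude estimate of the preactivations determines it accurately. We obtain that estimate from sparse or low-rank random versions of the weight matrices. The first term is bounded, so a few gates can represent it. We make room for these gates by reassigning a small random set of neurons in each layer.

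\subsection{Main Results}

\begin{theorem}\label{thm:relu}
Let $\varphi$ be ReLU and $\varepsilon>0$. There are $C,n_0$, depending only on $L,\Gamma,\varepsilon$, such that the following holds for $n\ge n_0$. For every $(\Phi,\mu)$ satisfying Assumption~\ref{ass}, there is a ReLU network $\hat\Phi$ of the form \eqref{eq:mlp}, with the same $L$ and $n$, such that
\[
\|\hat\Phi-\Phi\|_\mu\le\varepsilon,\qquad \|\hat W_\ell\|_0\le\frac{Cn^2}{(\log^{(L-1)}n)^{1/12}}\quad\text{for all }\ell .
\]
The statement also holds with the sparsity bound replaced by $\operatorname{rank}\hat W_\ell\le Cn/(\log^{(L-1)}n)^{1/12}$.
\end{theorem}

\section{Limits of Compression}\label{sec:limits}

\subsection{Problem Formulation}

A network whose first weight matrix has rank at most $m$ sees its input through $m$ linear measurements. The following question therefore covers neuron pruning, low-rank factorization, and distillation into a narrow student of any depth.

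\begin{problem}
How large must $m$ be for $\Phi$ to be close to a function $x\mapsto f(Ax)$ with $A\in\R^{m\times n}$?
\end{problem}

\subsection{Main Results}

\begin{theorem}\label{thm:lower}
Let $\varphi$ be ReLU or sigmoidal. There are $\Gamma_0,c,n_0>0$, depending only on $\varphi$ and $L$, with the following property. For every $n\ge n_0$ there is a pair $(\Phi,\mu)$ satisfying Assumption~\ref{ass} with $\Gamma=\Gamma_0$ and $d=1$, such that
\[
\|\Phi-f(A\,\cdot)\|_\mu>\tfrac14
\]
for every $m\le cn/\log^{(L-1)}n$, every $A\in\R^{m\times n}$ and every measurable $f:\R^m\to\R$.
\end{theorem}

For ReLU, rescaling gives the same result with $\Gamma=1$ and error $\Gamma_0^{-L-1}/4$. Theorems~\ref{thm:neurons} and~\ref{thm:lower} together give the optimal rate.

\begin{corollary}
Let $\varphi$ be sigmoidal, $\Gamma\ge\Gamma_0$ and $0<\varepsilon\le1/4$. Let $m(n)$ be the least $m$ such that every $(\Phi,\mu)$ satisfying Assumption~\ref{ass} has an $\varepsilon$-approximation by an MLP of width $m$. Then
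\[
m(n)=\Theta\!\left(\frac{n}{\log^{(L-1)}n}\right),
\]
whether the approximation must be a recalibrated subnetwork or may have arbitrary depth and weights. In particular, width $pn$ suffices once $n\ge\exp^{(L-1)}(C/p)$, and does not suffice for $n_0\le n\le\exp^{(L-1)}(c/p)$.
\end{corollary}

\section{Preliminary Results}\label{sec:prelim}

\begin{lemma}\label{lem:tower}
Let $K\ge1$ and $u_2,\dots,u_{L+1}>0$.
\begin{enumerate}
\item If all $u_\ell\ge1$, $u_{\ell+1}\le e^{Ku_\ell}$ and $u_2\le\Lambda/(4K)$, then $u_{L+1}\le n^{1/4}$.
\item If $u_{\ell+1}\ge K^{-1}e^{u_\ell/K}$, $u_2\ge2K\Lambda$ and $e^\Lambda\ge2K^2$, then $u_{L+1}\ge2n$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case $4Ku_{\ell+1}\le e^{4Ku_\ell}$, so $4Ku_L\le\log n$ and $u_{L+1}\le e^{Ku_L}\le n^{1/4}$. In the second, $t_\ell=u_\ell/(2K)$ satisfies $t_{\ell+1}\ge e^{2t_\ell}/(2K^2)\ge e^{t_\ell}$ by induction, so $t_{L+1}\ge n$.
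\end{proof}

Let $\kappa$ be the probability density proportional to
\[
\operatorname{sinc}^6\!\Big(\frac{t-1}{6}\Big)+\operatorname{sinc}^6\!\Big(\frac{t+1}{6}\Big),\qquad \operatorname{sinc}u=\frac{\sin u}{u}.
\]
It is even, and $\mathcal F\kappa$ is supported in $[-1,1]$. The two sines have no common zero, so
\begin{equation}\label{eq:tails}
c(1+|t|)^{-6}\le\kappa(t)\le C(1+|t|)^{-6}.
\end{equation}
Put $\chi(t)=\kappa(t)\cos2t$. Then $\mathcal F\chi$ is supported in $\{1\le|\xi|\le3\}$. Hence, for $\theta\in[-1,1]$,
\[
\nu_\theta=\kappa+\theta\chi
\]
is an even probability density, with fourth moment bounded uniformly in $\theta$.

\begin{lemma}\label{lem:kernel}
\leavevmode
\begin{enumerate}
\item For $a>0$ and $V\ge0$ there is a real $\rho\in L^1(\R)$ with $\rho*\N(0,V)=a^{-1}\kappa(\cdot/a)$, $\int\rho=1$ and $\int|\rho|\le e^{V/(2a^2)}$.
\item Let $q(s)=\min(1,C_0e^{-s/10})$, for a large absolute constant $C_0$. Then $\nu_\theta*\gamma_s\ge(1-q(s))\,\kappa*\gamma_s$ for all $s>0$ and $|\theta|\le1$.
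\end{enumerate}
\end{lemma}
\begin{proof}
Bernstein's inequality states that $\|f'\|_{L^1}\le B\|f\|_{L^1}$ when $\mathcal Ff$ is supported in $[-B,B]$. With $\kappa_a=a^{-1}\kappa(\cdot/a)$, the series
\[
\rho=\sum_{r\ge0}\frac{(-V/2)^r}{r!}\,\kappa_a^{(2r)}
\]
therefore converges in $L^1$ with the stated bound. Its transform is $e^{V\xi^2/2}\mathcal F\kappa_a(\xi)$, which proves the first item.

For the second, fix a smooth function $\beta$ that equals $1$ on $\{1\le|\xi|\le3\}$ and is supported in $\{1/2\le|\xi|\le4\}$. Define $k_s$ by $\mathcal Fk_s(\xi)=\beta(\xi)e^{-s\xi^2/2}$, so that $\chi*\gamma_s=\chi*k_s$. Six integrations by parts give
\[
|k_s(t)|\le C(1+s)^6e^{-s/8}(1+|t|)^{-6}.
\]
By \eqref{eq:tails}, $|\chi*k_s|$ satisfies the same bound with a larger $C$. Also by \eqref{eq:tails}, $\kappa*\gamma_s(t)\ge c(1+s)^{-3}(1+|t|)^{-6}$. Thus $|\chi*\gamma_s|\le C_0e^{-s/10}\kappa*\gamma_s$.
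\end{proof}

\begin{lemma}\label{lem:gate}
Let $w$ be a probability density. Let $a\in L^1(\R^2)$ satisfy $\int a(y,t)\,dy=0$ for almost every $t$, and suppose that
\[
w_0(y):=w(y)-\int a(y,t)_-\,dt\ge0 .
\]
There is a random gate $F$ such that, for every $\zeta$, the variable $F(\zeta)$ has density $w(y)+\int_{-\infty}^\zeta a(y,t)\,dt$. Its law has a component of mass $1-\frac12\iint|a|$ consisting of constant gates, whose values are distributed according to $w_0(y)\,dy$.
\end{lemma}
\begin{proof}
Let $m(t)=\int a(y,t)_+dy=\int a(y,t)_-dy$, so that $\int w_0+\int m=1$. With probability $\int w_0$, draw a constant with density proportional to $w_0$. Otherwise draw $t$ with density proportional to $m$, draw $y_\pm$ with densities $a(\cdot,t)_\pm/m(t)$, and put $F(\zeta)=y_-+(y_+-y_-)1\{\zeta>t\}$. The density of $F(\zeta)$ is
\[
w_0+\int_{t<\zeta}a_+\,dt+\int_{t\ge\zeta}a_-\,dt=w+\int_{t<\zeta}a\,dt .\qedhere
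\]
\end{proof}

The next lemma moves Gaussian noise from the input of a neuron to its output.

\begin{lemma}\label{lem:neuron}
For each $\eta\in(0,1)$ there is $C_\eta\ge1$ with the following property. Let $M\ge1$, $p\in(0,1)$ and $V\ge0$, and put
\begin{equation}\label{eq:sigma}
\sigma=\sigma(M,p,V):=(M/p)^2e^{C_\eta(V+1)}.
\end{equation}
Let $\psi:\R\to[0,M]$ be nondecreasing and Lipschitz, with $\psi(-\infty)=0$. There are a random gate $F$, active with probability at most $p$, and independent variables $J,Z$ with $\E J^2\le\eta^2$, $\E Z^2\le\eta^2$ and $\E Z^4\le24\sigma^4$, such that
\begin{equation}\label{eq:neuron}
F(z+\sqrt V g)\eqd\psi(z+J)+Z+\sigma g\qquad\text{for every }z\in\R .
\end{equation}
\end{lemma}
\begin{proof}
Let $J$ have density $\kappa$, rescaled to variance $\eta^2$. By Lemma~\ref{lem:kernel}, this density equals $\rho*\N(0,V)$, where $B:=\int|\rho|\le e^{CV/\eta^2}$.

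Put $\beta=\eta^2/(2\sigma^2)$. Let $Z=0$ with probability $1-\beta$, and otherwise let $Z$ have density $e^{-|t|/\sigma}/(2\sigma)$. The moment bounds follow. The density $w$ of $Z+\sigma g$ satisfies
\[
\sigma w(\sigma u)=(1-\beta)\gamma_1(u)+\beta l(u),\qquad l=\gamma_1*\tfrac12e^{-|\cdot|}.
\]
We have $|l'|\le l$ and $l(u)\ge ce^{-|u|}$. Let $u_0=C\sqrt{\log(e/\beta)}\ge2$ with $C$ large. Then $|\gamma_1'|\le u_0\gamma_1$ on $[-u_0,u_0]$, and $|\gamma_1'|\le\beta l$ outside this interval. For $C_\eta$ large enough, it follows that
\[
|w'|\le(u_0/\sigma)w\le\sigma^{-1/2}w,\qquad \sqrt\sigma\ge2MB/p .
\]
Consequently
\begin{equation}\label{eq:variation}
\int_0^M|w'(y-v)|\,dv\le(e^{M/\sqrt\sigma}-1)\,w(y)\le\frac pB\,w(y).
\end{equation}

Define
\[
a(y,t)=\int\rho(r)\,\partial_t\big[w(y-\psi(t+r))\big]\,dr .
\]
Then $\int a(y,t)\,dy=0$. Since $\psi$ is monotone, \eqref{eq:variation} gives $\int|a(y,t)|\,dt\le p\,w(y)$. Lemma~\ref{lem:gate} now provides a gate, active with probability at most $p$, for which $F(\zeta)$ has density
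\[
w(y)+\int\rho(r)\big[w(y-\psi(\zeta+r))-w(y)\big]dr=\int\rho(r)\,w(y-\psi(\zeta+r))\,dr .
\]
Averaging over $\zeta=z+\sqrt Vg$ yields $\E\,w(y-\psi(z+J))$, the density of the right side of \eqref{eq:neuron}.
\end{proof}

We next formalize the use of Gaussian noise to avoid reading a coordinate. Let $(P_\theta)$ be a family of laws on $\R$. An \emph{exchange with budget $s$} is a random pair $(F,D)$, where $F$ is a real function of $\theta$ and $D$ takes finitely many values in $[0,s]$, such that
\begin{equation}\label{eq:exchange}
\E\,e^{itF(\theta)+Dt^2/2}=\mathcal FP_\theta(t)\qquad\text{for all }\theta,t .
\end{equation}
One may think of $D$ as variance spent. The \emph{trivial exchange} has $D=0$ and $F(\theta)\sim P_\theta$. A random function with prescribed marginals is obtained by evaluating the quantile functions at one uniform variable.

\begin{lemma}\label{lem:exchange}
Let $A\in\R^{k\times N}$ have $\|A\|\le1$ and nonzero columns $a_j$. Let $r>0$ and $0<\delta\le1/4$. Suppose that for each $\tau>0$ we are given an exchange $\mathcal E(\tau)$ with budget $1/(2\tau)$ and $\E D\le\delta r$. Then there are random numbers $\tau_j$, functions $F_j$ and a vector $\xi$ with the following properties.
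\begin{enumerate}
\item Given $\tau_j$, the function $F_j$ is distributed as in $\mathcal E(\tau_j)$.
\item For every $(\theta_1,\dots,\theta_N)$, with independent $X_j\sim P_{\theta_j}$,
\[
\sum_ja_jF_j(\theta_j)+\xi\eqd AX+\sqrt{1+r}\,g .
\]
\item We have $\tau_j\ge\|a_j\|^2/(1+r)$ and $\sum_j\E\tau_j\le(1+4\delta)\|A\|_F^2$.
\end{enumerate}
\end{lemma}
Zero columns are handled by omitting them and setting $F_j\equiv0$.
\begin{proof}
Start with $\Sigma_0=I_k$. At step $j$, put
\[
\Sigma_j^+=\Sigma_{j-1}+ra_ja_j^\top,\qquad \tau_j=a_j^\top(\Sigma_j^+)^{-1}a_j .
\]
Draw $(F_j,D_j)$ from $\mathcal E(\tau_j)$ and set $\Sigma_j=\Sigma_j^+-D_ja_ja_j^\top$. By Cauchy--Schwarz, $a_ja_j^\top\preceq\tau_j\Sigma_j^+$. Hence $\Sigma_j\succeq\Sigma_j^+/2\succ0$. At the end, draw $\xi\sim\N(0,\Sigma_N+r(I-AA^\top))$.

Fix $u\in\R^k$ and write $t_j=\langle u,a_j\rangle$. The variables
\[
M_j=\exp\Big(i\sum_{m\le j}t_mF_m(\theta_m)-\tfrac12u^\top\Sigma_ju\Big)
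\]
are bounded by $1$. By \eqref{eq:exchange}, their conditional expectations given the past are
\[
M_{j-1}\,e^{-rt_j^2/2}\,\mathcal FP_{\theta_j}(t_j).
\]
Thus $\E M_N=e^{-u^\top(I+rAA^\top)u/2}\prod_j\mathcal FP_{\theta_j}(t_j)$. Multiplying by $e^{-ru^\top(I-AA^\top)u/2}$ shows that the two sides of item 2 have the same characteristic function.

The lower bound on $\tau_j$ follows from $\Sigma_j^+\preceq I+rAA^\top\preceq(1+r)I$. Since $D_j\tau_j\le1/2$, the matrix determinant lemma gives
\[
\log\det\Sigma_j-\log\det\Sigma_{j-1}=\log(1-D_j\tau_j)-\log(1-r\tau_j)\ge(r-2D_j)\tau_j .
\]
Summing and taking expectations, we obtain
\[
r(1-2\delta)\sum_j\E\tau_j\le\log\det(I+rAA^\top)\le r\|A\|_F^2 .
\]
Finally, $(1-2\delta)^{-1}\le1+4\delta$.
\end{proof}

\begin{lemma}\label{lem:steep}
Consider a finite feedforward network whose units are gates or continuous functions, and let $\mu$ have bounded support. With arbitrarily small error in $\|\cdot\|_\mu$, each gate can be replaced by one sigmoidal unit, or by two ReLUs, composed with scalar affine maps.
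\end{lemma}
\begin{proof}
As $\lambda\to\infty$, both
\[
\frac{\varphi(\lambda(\zeta-t)-\sqrt\lambda)-\varphi(-\infty)}{\varphi(\infty)-\varphi(-\infty)}\qquad\text{and}\qquad(\lambda(\zeta-t))_+-(\lambda(\zeta-t)-1)_+
\]
converge boundedly to $1\{\zeta>t\}$ at every $\zeta$. Replace the gates one layer at a time, starting from the last. At each stage the later layers are continuous, so dominated convergence applies.
\end{proof}

\section{Proofs for Structured Pruning of Multilayer Perceptrons}\label{sec:proof1}

\subsection{The First Layer}

The sharp rate requires variance $O(1/p)$ when a fraction $p$ of the first layer is kept. This is better than \eqref{eq:sigma}. It is possible because only a few neurons of the second layer need to be served.

\begin{lemma}\label{lem:first}
Let $A\in\R^{k\times n}$ have $\|A\|\le1$ and columns $a_j$, and let $\sigma\ge2$. There are a random vector $\xi$ and random functions $F_j$, each a gate or the identity, such that
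\[
\sum_ja_jF_j(\theta_j)+\xi\sim\N\big(A\theta,(1+8\sigma)I\big)\qquad\text{for all }\theta\in[0,1]^n .
\]
The expected number of $j$ with $F_j\not\equiv0$ is at most $n/\sigma+4\sigma^2k$.
\end{lemma}
\begin{proof}
In Lemma~\ref{lem:gate} take $w=\gamma_{\sigma^2}$ and $a(y,t)=-w'(y-t)1\{0\le t\le1\}$. Then
\[
w_0(y)=\begin{cases}w(y-1),&y\le0,\\ w(y)+w(y-1)-w(0),&0<y<1,\\ w(y),&y\ge1.\end{cases}
\]
We claim that $w_0\ge(1-1/\sigma)\gamma_{\sigma^2-\sigma}$. For $h\in\{0,1\}$, Cauchy--Schwarz gives $(y-h)^2/\sigma^2\le y^2/(\sigma^2-\sigma)+1/\sigma$. Hence
\[
w(y-h)\ge\sqrt{1-1/\sigma}\;e^{-1/(2\sigma)}\,\gamma_{\sigma^2-\sigma}(y).
\]
For $0<y<1$ we have $w_0(y)\ge(1-1/(2\sigma))w(0)$, and $w(0)=\sqrt{1-1/\sigma}\,\max\gamma_{\sigma^2-\sigma}$. The claim follows from $e^{-1/(2\sigma)}\ge1-1/(2\sigma)\ge\sqrt{1-1/\sigma}$.

The gate of Lemma~\ref{lem:gate} has output law $\N(\theta,\sigma^2)$ at each $\theta\in[0,1]$. By the claim, it is a mixture of a constant drawn from $\N(0,\sigma^2-\sigma)$, with weight $1-1/\sigma$, and another random gate $F'$. Taking characteristic functions and multiplying by $e^{\sigma^2t^2/2}$ gives
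\[
e^{it\theta}=(1-1/\sigma)\,e^{\sigma t^2/2}+\sigma^{-1}\E\,e^{itF'(\theta)+\sigma^2t^2/2}.
\]
This defines an exchange for the point masses at $\theta$: take $(F,D)=(0,\sigma)$ with probability $1-1/\sigma$, and $(F',\sigma^2)$ otherwise. It has $\E D\le2\sigma$.

Use this exchange when $\tau\le1/(2\sigma^2)$, and the trivial exchange $F(\theta)=\theta$ otherwise. Apply Lemma~\ref{lem:exchange} with $r=8\sigma$ and $\delta=1/4$. The expected number of trivial exchanges is at most $2\sigma^2\sum_j\E\tau_j\le4\sigma^2k$. The remaining steps produce at most $n/\sigma$ nonzero functions in expectation.
\end{proof}

\subsection{Multilayer Perceptron}

\begin{proof}[Proof of Theorem~\ref{thm:neurons}]
Put $\psi=\varphi-\varphi(-\infty)$ and $M=\max(1,\sup\psi)$. After changing the biases we may assume that the activation is $\psi$. No bound on the biases will be used. Assume $\varepsilon<1$, and let $\eta=\varepsilon/(16L\Gamma^L)$.

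\emph{Parameters.} For $\sigma_1\ge2$ and $2\le\ell\le L$, define
\[
p=\sigma_1^{-3},\qquad V_2=\Gamma^2M^2(1+8\sigma_1),\qquad \sigma_\ell=\sigma(M,p,V_\ell),\qquad V_{\ell+1}=\Gamma^2\sigma_\ell^2 .
\]
Since $V_\ell\ge\sigma_1$, we have $V_{\ell+1}\le e^{KV_\ell}$ for some $K$ that does not depend on $\sigma_1$. Choose $\sigma_1=\Lambda/(36K\Gamma^2M^2)$, which exceeds $2$ for large $n$. Lemma~\ref{lem:tower} gives $V_{L+1}\le n^{1/4}$.

\emph{The random network.} For $2\le\ell\le L$, draw independent gates $F^\ell_1,\dots,F_n^\ell$ from Lemma~\ref{lem:neuron} with parameters $(M,p,V_\ell)$. Let $S_\ell$ index the active ones. Given the gates of layer $2$, apply Lemma~\ref{lem:first} to $W_2[S_2,[n]]/\Gamma$ with $\sigma=\sigma_1$. This gives functions $F_j^1$ and a vector $\xi^2$. Let $S_1$ index the nonzero $F^1_j$. Then
\begin{equation}\label{eq:size}
\E|S_\ell|\le pn\quad(\ell\ge2),\qquad \E|S_1|\le n/\sigma_1+4\sigma_1^2pn=5n/\sigma_1 .
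\end{equation}
For $3\le\ell\le L$, draw $\xi^\ell\sim\N\big(0,\sigma_{\ell-1}^2(\Gamma^2I-W_\ell W_\ell^\top)\big)$ independently. On input $x$, the network computes
\begin{align*}
y^1_j&=MF_j^1(h_j^1/M),& \zeta^2_{S_2}&=(W_2y^1+b_2)_{S_2}+\Gamma M\xi^2,\\
y_i^\ell&=F_i^\ell(\zeta_i^\ell)\quad(\ell\ge2),& \zeta^\ell&=W_\ell y^{\ell-1}+b_\ell+\xi^\ell\quad(\ell\ge3).
\end{align*}
Inactive gates need no input. The output is $\Phi'(x)=n^{-1/2}(W_{L+1}y^L+b_{L+1})$.

\emph{Its law.} Fix $x$. Define a slightly perturbed dense network by $\tilde h^1=h^1$ and
\[
\tilde z^\ell=W_\ell\tilde h^{\ell-1}+b_\ell,\qquad \tilde h^\ell=\psi(\tilde z^\ell+J^\ell)+Z^\ell\qquad(\ell\ge2),
\]
where the coordinates of $J^\ell,Z^\ell$ are independent copies of the variables in Lemma~\ref{lem:neuron}. We claim that
\begin{equation}\label{eq:law}
y^\ell\eqd\tilde h^\ell+\sigma_\ell g\qquad(2\le\ell\le L).
\end{equation}
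Given the gates of layer $2$, the vector $\zeta^2_{S_2}$ has law $\N(z^2_{S_2},V_2I)$. The other gates ignore their input. Hence $y^2$ has the law obtained by feeding all the gates with $z^2+\sqrt{V_2}\,g$, and \eqref{eq:neuron} proves the case $\ell=2$.

If \eqref{eq:law} holds at $\ell-1$, the choice of $\xi^\ell$ gives $\zeta^\ell\eqd\tilde z^\ell+\sqrt{V_\ell}\,g$. This vector is independent of the gates of layer $\ell$. Conditioning on $\tilde z^\ell$ and applying \eqref{eq:neuron} independently in each coordinate proves \eqref{eq:law} at $\ell$.

\emph{The error.} Since $\psi$ is $1$-Lipschitz,
\[
\|\tilde h^\ell-h^\ell\|_*\le\Gamma\|\tilde h^{\ell-1}-h^{\ell-1}\|_*+2\eta .
\]
Also $\|\sigma_LW_{L+1}g\|_*^2\le V_{L+1}d/n\le n^{-1/4}$. For every $x$ and large $n$, it follows that
\[
\big(\E\|\Phi'(x)-\Phi(x)\|^2\big)^{1/2}\le2L\Gamma^L\eta+n^{-1/8}\le\varepsilon/4 .
\]
Integrate the square over $\mu$. By \eqref{eq:size} and Markov's inequality, some realization has $\|\Phi'-\Phi\|_\mu\le\varepsilon/2$ and $\sum_\ell|S_\ell|\le Cn/\Lambda$.

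A gate applied to $\psi(z_j^1)/M$ is a gate applied to $z_j^1$, because $\psi$ is continuous and nondecreasing. Absorb all constants into the biases and apply Lemma~\ref{lem:steep}. Each surviving unit becomes $\varphi$ composed with scalar affine maps, so the result is a recalibrated subnetwork.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
Let $\Phi_M$ have the weights of $\Phi$ and activation $\min(t_+,M)$. Since $(h-M)_+\le h^2/M$, the root mean square errors of its hidden layers, averaged over $\mu$, satisfy $e_\ell\le\Gamma e_{\ell-1}+\sqrt\Gamma/M$. Thus $\|\Phi_M-\Phi\|_\mu\le\varepsilon/2$ for a constant $M$. Apply Theorem~\ref{thm:neurons} to $\Phi_M$ with accuracy $\varepsilon/2$, and write each clipped unit as a difference of two ReLUs.
\end{proof}

\section{Proofs for Unstructured Compression of ReLU Networks}\label{sec:proof2}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
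Let $\eta,p\in(0,1)$ and $C_1\ge1$ be parameters to be chosen.

\emph{Crude matrices.} For $\ell\le L$ we use independent random matrices $U_\ell$ such that
\begin{equation}\label{eq:crude}
\E\big((U_\ell-W_\ell)v\big)_i^4\le\frac{C\|v\|^4}{p^4n^2}\qquad\text{for all }v,i .
\end{equation}
For sparsity, round the entries of $W_\ell$ independently and without bias to neighboring multiples of $1/(p\sqrt n)$. The errors are centered and at most $1/(p\sqrt n)$ in size, which gives \eqref{eq:crude}. Moreover,
\[
\E\|U_\ell\|_0\le p\sqrt n\sum_{i,j}|[W_\ell]_{ij}|\le\Gamma pn^2 .
\]
For low rank, take $U_\ell=k^{-1}W_\ell\sum_{j\le k}g_jg_j^\top$ with $k=\lceil pn\rceil$. Each coordinate of $(U_\ell-W_\ell)v$ is an average of $k$ independent centered variables with fourth moment at most $C\|v\|^4$. So \eqref{eq:crude} holds again.

\emph{The random network.} Put $\sigma_0=1/p$ and $V_1=0$. For $\ell\in[L]$ put
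\[
T_\ell=C_1\sigma_{\ell-1}^2,\qquad \psi_\ell(t)=\min(t_+,T_\ell),\qquad \sigma_\ell=\sigma(T_\ell,p,V_\ell),\qquad V_{\ell+1}=\Gamma^2\sigma_\ell^2 .
\]
Draw the following objects independently. The diagonal projection $\Pi_\ell$ deletes a uniformly random set of $\lceil8L^2pn\rceil$ coordinates. For $1\le\ell\le r\le L$, the layer $F^{r,\ell}$ consists of $n$ gates from Lemma~\ref{lem:neuron}, for $\psi_\ell$ and $(T_\ell,p,V_\ell)$. For $2\le\ell\le r$, the vector $\xi^{r,\ell}$ has law $\N\big(0,\sigma_{\ell-1}^2(\Gamma^2I-W_\ell W_\ell^\top)\big)$.

The network has one wide path,
\[
\pi^1=U_1x+b_1,\qquad o^\ell=\Pi_\ell(\pi^\ell-T_\ell)_+,\qquad \pi^{\ell+1}=U_{\ell+1}o^\ell+W_{\ell+1}y^{\ell,\ell}+b_{\ell+1},
\]
and $L$ chains of gates. Chain $r$ ends at layer $r$ and computes
\[
y^{r,1}=F^{r,1}(W_1x+b_1),\qquad y^{r,\ell+1}=F^{r,\ell+1}\big(W_{\ell+1}(y^{r,\ell}+o^\ell)+b_{\ell+1}+\xi^{r,\ell+1}\big).
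\]
Hidden layer $\ell$ consists of $o^\ell$ and the active gates of $F^{r,\ell}$ for $r\ge\ell$. The output is
\[
\Phi'(x)=n^{-1/2}\big(W_{L+1}(y^{L,L}+o^L)+b_{L+1}\big).
\]

\emph{Its law.} Fix $x$. With fresh $J^\ell,Z^\ell$ from Lemma~\ref{lem:neuron}, define $\tilde z^1=z^1$ and
\[
\tilde h^\ell=\psi_\ell(\tilde z^\ell+J^\ell)+Z^\ell,\qquad \tilde z^{\ell+1}=W_{\ell+1}(\tilde h^\ell+o^\ell)+b_{\ell+1}.
\]
The vectors $o^1,\dots,o^r$ use no chain with index $r$ or larger. After conditioning on them, they act as fixed biases in chain $r$. The induction used for \eqref{eq:law} therefore gives $y^{r,r}\eqd\tilde h^r+\sigma_rg$, conditionally on $o^1,\dots,o^r$. It follows that $\pi^\ell\eqd\tilde z^\ell+e^\ell$, where
\[
e^1=(U_1-W_1)x,\qquad e^{\ell+1}=(U_{\ell+1}-W_{\ell+1})o^\ell+\sigma_\ell W_{\ell+1}g .
\]
We claim that, with $C$ depending only on $L$ and $\Gamma$,
\begin{equation}\label{eq:fourth}
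\max_i\E(e_i^\ell)^4\le C\sigma_{\ell-1}^4,\qquad \E\|\pi^\ell\|^4\le C\sigma_{\ell-1}^4n^2 .
\end{equation}
For $\ell=1$ this follows from \eqref{eq:crude}. Suppose it holds at $\ell$. The first bound at $\ell+1$ follows from \eqref{eq:crude}, because $\|o^\ell\|\le\|\pi^\ell\|$ and $\sigma_{\ell-1}/p\le\sigma_\ell$. The second then follows from $\E(\tilde h_i^\ell)^4\le C\sigma_\ell^4$, which holds because $T_\ell\le\sigma_\ell$.

\emph{The error.} For real $z,e$ and $T>0$,
\[
|(z+e-T)_+-(z-T)_+|\le|e|\,1\{|z|+|e|>T\}\le|e|(|z|+|e|)/T .
\]
The true vector $z^\ell$ is deterministic and satisfies $\|z^\ell\|\le C\sqrt n$. Put $\Delta_\ell=\|\tilde z^\ell-z^\ell\|_*$. The last inequality and \eqref{eq:fourth} give
\begin{align*}
\|o^\ell-(z^\ell-T_\ell)_+\|_*
&\le\Delta_\ell+C\sigma_{\ell-1}^2/T_\ell+\|(I-\Pi_\ell)z^\ell\|_*\\
&\le\Delta_\ell+C/C_1+C\sqrt{p+1/n}.
\end{align*}
This is at most $\Delta_\ell+\eta$ when $C_1$ and $n$ are large and $p$ is small. Since $h^\ell=\psi_\ell(z^\ell)+(z^\ell-T_\ell)_+$, we obtain
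\[
\Delta_1=0,\qquad \Delta_{\ell+1}\le\Gamma(2\Delta_\ell+3\eta).
\]
Fix $\eta$ so that this recursion gives $\Delta_{L+1}\le\varepsilon/8$, and then fix $C_1$.

By \eqref{eq:sigma}, $V_2=Cp^{-12}$ and $V_{\ell+1}\le e^{KV_\ell}$ for $\ell\ge2$, with $K$ independent of $p$. Take $p$ to be a large constant times $\Lambda^{-1/12}$. Lemma~\ref{lem:tower} gives $V_{L+1}\le n^{1/4}$. Since $\Phi'(x)\eqd n^{-1/2}(\tilde z^{L+1}+\sigma_LW_{L+1}g)$, for large $n$ we have
\[
\big(\E\|\Phi'(x)-\Phi(x)\|^2\big)^{1/2}\le\Delta_{L+1}+n^{-1/8}\le\varepsilon/4 .
\]

\emph{The size.} The expected number of active gates is at most $L^2pn$. By Markov's inequality, some realization has $\|\Phi'-\Phi\|_\mu\le\varepsilon/2$, at most $4L^2pn$ active gates and, in the sparse case, $\sum_\ell\|U_\ell\|_0\le4L\Gamma pn^2$.

Replace each active gate by two ReLUs, using Lemma~\ref{lem:steep}. These units fit into the positions deleted by $\Pi_\ell$, so the width is at most $n$. Each hidden weight matrix consists of a submatrix of $U_\ell$ and $O(pn)$ further rows and columns. It therefore has $O(pn^2)$ nonzero entries in the sparse case and rank $O(pn)$ in the low-rank case. The output matrix meets both bounds because $d\le\sqrt n$.
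\end{proof}

\section{Proofs for the Limits of Compression}\label{sec:proof3}

With $q$ as in Lemma~\ref{lem:kernel}, let
\[
Q=\max\Big(1,\ \sup_{s>0}sq(s)\Big),\qquad s_0=1+4Q,\qquad \bar\nu_\theta=\nu_\theta*\gamma_{s_0}.
\]
We hide a random sign behind $L$ rounds of sampling from these laws. One hidden layer can undo each round. Linear measurements, however, reveal very little about the parameters $\theta$.

\subsection{A Single Layer}

\begin{lemma}\label{lem:sketch}
Let $A\in\R^{k\times N}$ have orthonormal rows. For $\theta\in[-1,1]^N$, let $v$ have independent coordinates $v_j\sim\bar\nu_{\theta_j}$. There are a random seed $\omega$, a set $S(\omega)\subset[N]$ and a map $\mathcal T$, none depending on $\theta$, such that
\[
\mathcal T(\omega,\theta_{S(\omega)})\eqd Av\qquad\text{for every }\theta .
\]
They can be chosen so that
\begin{enumerate}
\item $\E|S|\le4Qk$, for any such $A$;
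\item $\E|S|\le CNe^{-c/p}$, if every column of $A$ has squared norm at most $p\le1$.
\end{enumerate}
The constants are absolute.
\end{lemma}
\begin{proof}
For $s>0$, define an exchange $\mathcal E_s$ for the family $(\nu_\theta)$ as follows. With probability $1-q(s)$, let $D=0$ and let $F$ be a constant drawn from $\kappa$. Otherwise let $D=s$ and let $F(\theta)$ have density
\[
\frac{\nu_\theta*\gamma_s-(1-q(s))\,\kappa*\gamma_s}{q(s)} .
\]
This is a probability density by Lemma~\ref{lem:kernel}, and taking Fourier transforms verifies \eqref{eq:exchange}. We have $\E D=sq(s)$.

We apply Lemma~\ref{lem:exchange} with some $r\le4Q$, and let $S$ index the nonconstant $F_j$. Since $Av\eqd AX+\sqrt{s_0}\,g$, adding independent noise of variance $4Q-r$ gives the required simulation.

For item 1, use $\mathcal E(\tau)=\mathcal E_{1/(2\tau)}$, $r=4Q$ and $\delta=1/4$. Then
\[
\E|S|\le\sum_j\E\,q\big(1/(2\tau_j)\big)\le2Q\sum_j\E\tau_j\le4Qk .
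\]

For item 2, put $s=1/(4p)$ and $r=\delta=\sqrt{sq(s)}$. We may assume that $p$ is below an absolute constant, so that $\delta\le1/4$; otherwise take $S=[N]$. Use $\mathcal E_s$ when $\tau\le2p$, and the trivial exchange otherwise. The numbers $\tau_j-\|a_j\|^2/(1+r)$ are nonnegative, and their expected sum is at most
\[
\Big(1+4\delta-\frac1{1+r}\Big)\|A\|_F^2\le5\delta pN .
\]
Each trivial exchange contributes at least $p$ to this sum. Hence $\E|S|\le N(q(s)+5\delta)\le CNe^{-c/p}$.
\end{proof}

\subsection{Multilayer Perceptron}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A scalar decoder.} Put $\bar\chi=\chi*\gamma_{s_0}$ and $u(b)=\int\varphi(\lambda t+b)\bar\chi(t)\,dt$. We can choose $\lambda>0$ and $b$ with $u(b)\ne0$. For ReLU, take $\lambda=1$ and note that $u''=\bar\chi\not\equiv0$. For sigmoidal $\varphi$, the transform of $u'$ is $\mathcal F(\varphi')(\xi)\,\mathcal F\bar\chi(\lambda\xi)$. This is not identically zero for large $\lambda$, because $\mathcal F(\varphi')$ is continuous and nonzero at the origin.

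The mean of $\varphi(\lambda v+b)$ under $v\sim\bar\nu_\theta$ equals $u_0+u(b)\theta$ for a constant $u_0$. Thus
\[
\Psi(v)=\frac{\varphi(\lambda v+b)-u_0}{u(b)}
\]
is $C$-Lipschitz, and under $\bar\nu_\theta$ it has mean $\theta$ and variance at most $C$.

\emph{The data.} Let $R$ be a large power of two, to be fixed independently of $n$. Let $n_1\in(n/2,n]$ be a power of two, and put $n_{\ell+1}=n_\ell/R$. For $2\le\ell\le L$, let $K_\ell=R^{2^{-\ell}}$, and let $H_\ell$ be the orthogonal Walsh--Hadamard matrix of order $n_\ell$. Write $\operatorname{clip}$ for the projection of $\R$ onto $[-1,1]$.

Draw a uniform sign $Y$ and put $\theta^L=(Y,\dots,Y)\in\R^{n_{L+1}}$. For $\ell=L,\dots,1$, form $v^\ell\in\R^{n_\ell}$ by drawing, independently for each $i$, a block of $R$ independent samples from $\bar\nu_{\theta_i^\ell}$. For $\ell\ge2$, continue with
\[
\theta^{\ell-1}=\operatorname{clip}(H_\ell v^\ell/K_\ell).
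\]
The input is $x=v^1/K_1$, padded with zeros. Here $K_1$ is an absolute constant such that $\PP(\|x\|>\sqrt n)\le0.01$. Let $\mu$ be the law of $x$ conditioned on $\|x\|\le\sqrt n$. Probabilities below are taken before this conditioning.

\emph{The network.} Let $\hat v^1=v^1$, which is a linear function of $x$. Let $\hat\theta_i^\ell$ be the average of $\Psi(\hat v_j^\ell)$ over block $i$, and put
\[
\hat v^{\ell+1}=K_{\ell+1}H_{\ell+1}^\top\hat\theta^\ell\quad(\ell<L),\qquad \Phi(x)=\frac1{n_{L+1}}\sum_i\hat\theta_i^L .
\]
After padding, this is a network of the form \eqref{eq:mlp}, with preactivations $\lambda\hat v^\ell+b$. Its weight matrices are bounded multiples of products of orthogonal and averaging matrices; the output row is $\sqrt n/(u(b)n_L)$ times a vector of $n_L$ ones. Its biases have norm $O(\sqrt n)$. So Assumption~\ref{ass} holds with some $\Gamma_0=\Gamma_0(\varphi,L,R)$.

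Let $\delta_\ell^2=\E\|\hat\theta^\ell-\theta^\ell\|^2/n_{\ell+1}$. Given $\theta^\ell$, the coordinates of $v^\ell$ are independent and symmetric, with bounded fourth moments. Hence $\E(H_\ell v^\ell)_i^4\le C$. Using $|t-K\operatorname{clip}(t/K)|\le t^2/K$, we get
\[
\big(\E\|\hat v^\ell-v^\ell\|^2/n_\ell\big)^{1/2}\le K_\ell\delta_{\ell-1}+C/K_\ell\qquad(\ell\ge2).
\]
The block averages of $\Psi(v^\ell)$ estimate $\theta^\ell$ with variance at most $C/R$. Therefore
\[
\delta_1\le CR^{-1/2},\qquad \delta_\ell\le C\big(K_\ell\delta_{\ell-1}+K_\ell^{-1}+R^{-1/2}\big),
\]
with $C$ independent of $R$. By induction, $\delta_\ell\le C_\ell R^{-2^{-\ell}}$. Fix $R$ so that $\delta_L\le0.1$. Then
\begin{equation}\label{eq:decode}
\PP\big(|\Phi(x)-Y|>1/2\big)\le0.04 .
\end{equation}

\emph{Few measurements miss the sign.} Let $A$ have $m\le c_*n/\Lambda$ rows, with $c_*$ to be chosen. Then $Ax$ is a function of $A'v^1$, where $A'$ has at most $m$ orthonormal rows. By item 1 of Lemma~\ref{lem:sketch}, we can simulate $Ax$ given $\theta^1$ using an independent seed $\omega_1$ and a set $S_1(\omega_1)$ of coordinates of $\theta^1$, where $\E|S_1|\le4Qm$. Put
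\[
p_2=\frac{40LQc_*n}{n_2\Lambda}.
\]
By Markov's inequality, $|S_1|\le p_2n_2$ except with probability $1/(10L)$.

Now suppose that the seeds drawn so far determine a set $S_{\ell-1}$ with $|S_{\ell-1}|\le p_\ell n_\ell$, and that the simulation needs only $\theta^{\ell-1}_{S_{\ell-1}}$. This vector is a function of $H_\ell[S_{\ell-1},[n_\ell]]\,v^\ell$. The matrix here has orthonormal rows, and each column has squared norm $|S_{\ell-1}|/n_\ell\le p_\ell$. By item 2 of Lemma~\ref{lem:sketch}, a fresh seed $\omega_\ell$ lets us simulate it from a set $S_\ell$ of coordinates of $\theta^\ell$. Except with conditional probability $1/(10L)$,
\[
|S_\ell|\le p_{\ell+1}n_{\ell+1},\qquad p_{\ell+1}:=10LCR\,e^{-c/p_\ell}.
\]
If one of these size bounds fails, we finish by drawing the remaining variables from the original model. In every case the joint law of $(Y,Ax)$ is preserved.

The numbers $u_\ell=1/p_\ell$ satisfy $u_{\ell+1}\ge K^{-1}e^{u_\ell/K}$ for a constant $K$. Choose $c_*$ so small that $u_2\ge2K\Lambda$. For large $n$, all $p_\ell$ are then less than $1$, and Lemma~\ref{lem:tower} gives $p_{L+1}n_{L+1}<1$.

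With probability at least $0.9$, all the size bounds hold, and so $S_L$ is empty. On this event the simulated value of $Ax$ is a function of the seeds alone. The event itself is determined by the seeds, which are independent of $Y$. Hence every measurable $f$ satisfies
\[
\PP\big(Yf(Ax)\le0\big)\ge0.45 .
\]
Together with \eqref{eq:decode}, this shows that with probability at least $0.4$ both $\|x\|\le\sqrt n$ and $|\Phi(x)-f(Ax)|\ge1/2$. Thus $\|\Phi-f(A\,\cdot)\|_\mu^2\ge0.1>1/16$.
\end{proof}

\end{document}
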